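# Rapid output feedback stabilization of the linearized Korteweg-de Vries equation with finite-dimensional right endpoint controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We stabilize the linearized Korteweg-de Vries (KdV) equation on $(0,L)$, for every $L>0$, using one scalar input at the right endpoint, one scalar measurement at the left endpoint, and a controller that is a linear ODE. The input drives the Dirichlet and Neumann data in a fixed ratio, and the measurement combines two traces in the same ratio. For each $L$, all but countably many ratios are allowed. For every large $\omega$, a time-invariant controller of order at most $CL\omega^{1/3}$ makes all solutions with $L^2$ data decay like $e^{-\omega t}$. This order is optimal up to an absolute factor among linear time-invariant controllers, even those with two independent inputs and two measurements. If the coefficients may depend on time, one controller state suffices. Smooth periodic coefficients then give any exponential rate, and coefficients that are smooth on $[0,T)$ bring the state to zero at a prescribed time $T$. All these controllers also stabilize the nonlinear equation for small data.

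## 1 Introduction

This paper is concerned with output feedback for the linearized KdV equation on $\Omega=(0,L)$,

$$
\begin{cases}
u_t+u_x+u_{xxx}=0 & \text{in }\Omega\times\mathbb R_+,\\
u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t),\\
u(x,0)=u_0(x),
\end{cases}\tag{1}
$$

and for the nonlinear plant, which has the same boundary conditions and the main equation

$$u_t+u_x+u_{xxx}+uu_x=0.\tag{2}$$

These equations describe long waves in a channel with an actuator at its right end. When $U=V=0$, the $L^2$ norm is nonincreasing but need not tend to zero. The linear plant has undamped modes at Rosier's critical lengths $2\pi\sqrt{(k^2+kl+l^2)/3}$, where $k,l$ are positive integers [19].

Batal and Özsarı [3] stabilized (1) at every length from the measurements $u_x(0,t)$ and $u_{xx}(0,t)$. Their controller contains a PDE observer $\hat u$ and uses the modified backstepping kernels of [18]. For compatible data $u_0,\hat u_0\in H^6(\Omega)$, their main theorem gives

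$$\|u(t)\|_{L^2}\lesssim\big(\|\hat u_0\|_{L^2}+\|u_0-\hat u_0\|_{H^3}\big)e^{-\kappa t},\tag{3}$$

together with exponential convergence of $\hat u-u$ in $L^2$ and $H^3$. They also treat the single input $U$ with the single measurement $u_{xx}(0,t)$. The rate $\kappa$ cannot be prescribed, the estimate loses three derivatives, and a PDE must be solved online. This leads to the following question.

**Problem.** *Can a finite-dimensional output feedback give (1) any decay rate, at every length and for all $L^2$ data? If so, how many states does it need?*

We answer the first question affirmatively and the second up to an absolute factor. We fix $\theta\in\mathbb R$ and use one input $v$ and one output $y$:

$$U=v,\qquad V=\theta v,\qquad y(t)=u_{xx}(0,t)+\theta u_x(0,t).\tag{4}$$

The choice $\theta=0$ is the single-input configuration of [3]. A controller of order $n$ is a system

$$\dot z=Az+By,\qquad v=Kz,\qquad z(0)=z_0\in\mathbb R^n,\qquad\text{with } KB=0.\tag{5}$$

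The real matrices $A,B,K$ are either constant or smooth in $t$. The condition $KB=0$ makes the loop well posed for $L^2$ data.

### 1.1 Related literature

With the full state available and a right Neumann input, arbitrary rates at noncritical lengths are due to Cerpa and Crépeau [4] in the linear case. Coron and Lü [6] obtained them locally in the nonlinear case. For the same input, Nguyen [17] obtained finite-time stabilization at noncritical lengths. Coron, Rivas and Xiang [8] proved local exponential stabilization at a class of critical lengths by time-varying state feedback.

Marx and Cerpa [15] studied output feedback with a left input. Tang and Krstic [20] studied it with two boundary conditions at the uncontrolled end. For the boundary conditions in (1), Balogoun, Marx and Astolfi [2] built an observer with arbitrary rate at noncritical lengths. All three designs use PDE observers.

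Finite-dimensional compensators are classical for parabolic equations; see Curtain [9] and, more recently, [11, 14]. Those constructions rest on modal truncation. We use polynomial approximation of the transfer function instead, which needs no basis of eigenfunctions and gives a bound on the order. We know of no earlier upper or lower bound on the controller order for (1).

Several of our tools are borrowed. Interpolation at the poles of the plant is standard in frequency-domain design. The passage from resolvent bounds to decay is the Gearhart–Prüss argument, made quantitative as in [12]. The lower bound is in the spirit of the classical Wronskian arguments for exponential sums. Separating measurement and actuation in time is familiar from finite-dimensional sampled-data control [1, 13]. Concatenating ever faster feedbacks on shrinking intervals follows Coron and Nguyen [7].

### 1.2 Preliminaries, notation, and main results

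We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and put $\|(u,z)\|=\|u\|+|z|$. Let

$$X_T=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega)),\qquad \mathcal P=\partial_x+\partial_x^3,$$

$$\mathcal Y\psi=\psi''(0)+\theta\psi'(0),\qquad \check f(x)=f(L-x).$$

The letters $c,C$ denote positive **absolute** constants, which may change from line to line. The constants $c_1,c_2,\dots$ and those hidden in $\lesssim$ may depend on $L$ and $\theta$.

The operator $\mathcal A=-\mathcal P$, with domain $\{\psi\in H^3:\psi(0)=\psi(L)=\psi'(L)=0\}$, has compact resolvent and generates a contraction semigroup $S(t)$. The reflection $f\mapsto\check f$ conjugates $S(t)$ to $S(t)^*$.

**Lemma 1** ([19, 5]). *Let $0<T\le1$.*

1. *Mild solutions of $w_t=\mathcal Aw+f$ satisfy $\|w\|_{X_T}\lesssim\|w(0)\|+\|f\|_{L^1L^2}$.*
2. *One has $\|uu_x-\tilde u\tilde u_x\|_{L^1L^2}\le c_1(\|u\|_{L^2H^1}+\|\tilde u\|_{L^2H^1})\|u-\tilde u\|_{L^2H^1}$ on $(0,T)$.*
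3. *One has $\|S(T)f\|_{H^1_0}\lesssim T^{-1/2}\|f\|$.*

Part 3 is [5, Proposition 2.2], stated there for $L=2\pi$. Its proof works for every $L$: by interpolation $S(t)$ is uniformly bounded on $H^1_0$, and part 1 provides a time in $(0,T)$ at which the required bound holds.

We call $\theta$ **admissible** if $\mathcal Y\psi\ne0$ for every complex eigenfunction $\psi$ of $\mathcal A$. Three facts explain this condition.

- *For every $L$, all but countably many $\theta$ are admissible.* An eigenfunction is determined by its eigenvalue and by $\psi''(L)$, and it has $(\psi'(0),\psi''(0))\neq0$. Each eigenvalue therefore excludes at most one $\theta$.
- The value $\theta=0$ is admissible exactly when $L$ lies outside the discrete set of critical lengths for the right Dirichlet control. See [10] and [16, Theorem 1.1], after reflection.
- Admissibility is necessary for arbitrary rates. If $\mathcal A\psi=s\psi$ and $\mathcal Y\psi=0$, then $(e^{st}\psi,0)$ solves (1), (4), (5) for every controller.

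**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L>0$, let $\theta$ be admissible, and let $\omega\ge\omega_0(L,\theta)$. There is a time-invariant controller (5) of order*

$$n\le CL\omega^{1/3}$$

*such that, for all $(u_0,z_0)\in L^2(\Omega)\times\mathbb R^n$, the system (1), (4), (5) has a unique global solution, and*

$$\|u(t)\|+|z(t)|+|v(t)|+|\dot v(t)|\le e^{CL\omega^{1/3}}e^{-\omega t}\|(u_0,z_0)\|,\qquad t\ge0.\tag{6}$$

*The same holds for the nonlinear plant if $\|(u_0,z_0)\|\le e^{-CL\omega^{1/3}}$.*

For the lower bound we allow both inputs, both measurements and a direct term:

$$\dot z=Az+BY,\qquad \binom UV=Kz+K_0Y,\qquad Y=\binom{u_x(0,t)}{u_{xx}(0,t)}.\tag{7}$$

Here $z\in\mathbb R^n$, $n\ge0$, and the matrices are real, constant and otherwise arbitrary.

**Theorem 3.** *There is an absolute constant $C_*$ such that, for every $L>0$ and every controller (7), the linear closed loop (1), (7) has a smooth solution with $u=\operatorname{Re}(e^{st}\psi(x))\not\equiv0$ and*

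$$\operatorname{Re}s>-C_*\Big(1+\frac{(n+1)^3}{L^3}\Big).\tag{8}$$

Thus, for every $L$ and all large $\omega$, the least order of a linear time-invariant controller giving (1) the rate $\omega$ lies between $cL\omega^{1/3}$ and $CL\omega^{1/3}$. Time dependence removes this obstruction.

**Theorem 4.** *Let $L>0$, let $\theta$ be admissible, and let $n=1$.*

*(a) For every $\omega>0$ there are a controller (5) with smooth periodic coefficients and a constant $M$ such that*

$$\|u(t)\|+|z(t)|+|v(t)|\le Me^{-\omega t}\|(u_0,z_0)\|,\qquad t\ge0.$$

*(b) For every $T>0$ there are a controller (5) with coefficients in $C^\infty([0,T))$, not required to be bounded, and constants $M,\alpha>0$ such that*

$$\|u(t)\|+|z(t)|+|v(t)|\le Me^{-\alpha(T-t)^{-5}}\|(u_0,z_0)\|,\qquad 0\le t<T.$$

*Both statements hold for all data in $L^2(\Omega)\times\mathbb R$ for the linear plant, and for sufficiently small data for the nonlinear plant.*

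None of these controllers needs an observer. Corollary 8 shows that the observer estimates of [3] can nevertheless be obtained at any rate.

## 2 Linearized model

### 2.1 Wellposedness

We add a source $f\in L^1(0,T;L^2)$ to the right side of the equation in (1). Fix a real polynomial $\ell$ with

$$\ell(0)=\ell'(0)=\ell''(0)=0,\qquad \ell(L)=1,\qquad \ell'(L)=\theta,$$

and put $\chi=\check\ell$. Green's identity reads

$$\langle\mathcal P\psi,\varphi\rangle+\langle\psi,\mathcal P\varphi\rangle=\big[\psi\varphi+\psi''\varphi-\psi'\varphi'+\psi\varphi''\big]_0^L.\tag{9}$$

Taking $\varphi=\chi$ shows that regular solutions satisfy

$$y=\frac d{dt}\langle u,\chi\rangle-\langle u,\mathcal P\chi\rangle-\langle f,\chi\rangle.\tag{10}$$

For $L^2$ data, (10) defines $y$ as a distribution in time.

For $v\in W^{1,1}(0,T)$, the solution of the plant is $u=w+\ell v$, where $w$ is the mild solution of

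$$w_t=\mathcal Aw+f-\dot v\ell-v\mathcal P\ell,\qquad w(0)=u_0-v(0)\ell.$$

For $T\le1$, Lemma 1 gives

$$\|u\|_{X_T}\lesssim\|u_0\|+\|f\|_{L^1L^2}+|v(0)|+\|\dot v\|_{L^1}.\tag{11}$$

To close the loop, use the variables

$$W=(w,\zeta)=\big(u-\ell Kz,\ z-B\langle u,\chi\rangle\big).$$

Since $KB=0$, the inverse change is $u=w+\ell K\zeta$, $z=\zeta+B\langle u,\chi\rangle$, and $\dot v=(\dot K+KA)z$. The closed loop becomes

$$
\begin{aligned}
\dot w&=\mathcal Aw-\ell(\dot K+KA)z-(Kz)\mathcal P\ell+f,\\
\dot\zeta&=Az-\dot B\langle u,\chi\rangle-B\langle u,\mathcal P\chi\rangle-B\langle f,\chi\rangle.
\end{aligned}\tag{12}
$$

This is a bounded perturbation of $\mathcal A\oplus0$, so it has a unique mild solution. The perturbation, the change of variables and its inverse all have norms $\lesssim(1+|A|+|B|+|K|+|\dot B|+|\dot K|)^4$.

Denote the evolution operator in the variables $(u,z)$ by $\mathcal T(t,t')$. In these variables, Duhamel's formula has the source $(f,0)$. For constant coefficients, the generator is

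$$\mathcal G(u,z)=(-\mathcal Pu,\ Az+B\mathcal Yu),$$

with domain given by $u\in H^3$, $u(0)=0$, $u(L)=Kz$, $u'(L)=\theta Kz$. It has compact resolvent.

### 2.2 The transfer function

Let $\phi(x,s)$ solve $s\phi+\mathcal P\phi=0$ with $(\phi,\phi',\phi'')(0)=(0,0,1)$. It is entire in $s$. The solutions of this ODE that vanish at $0$ are $\psi=\psi'(0)\phi'+\psi''(0)\phi$. Hence

$$\binom{\psi(L)}{\psi'(L)}=\mathsf M(s)\binom{\psi'(0)}{\psi''(0)},\qquad \mathsf M(s)=\begin{pmatrix}\phi'&\phi\\ \phi''&\phi'\end{pmatrix}(L,s).\tag{13}$$

Put

$$D(s)=\det\mathsf M(s)=\phi(-L,s),\qquad N(s)=-(\phi''-2\theta\phi'+\theta^2\phi)(L,s),\qquad G=\frac ND.\tag{14}$$

The second expression for $D$ holds because $\phi'^2-\phi\phi''$ and $\phi(-x)$ both solve $\mathcal P\psi=s\psi$ with data $(0,0,1)$.

If $\psi(L)=v$ and $\psi'(L)=\theta v$, then multiplying (13) by the adjugate matrix gives, for every $s$,

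$$D(s)\,\mathcal Y\psi=N(s)\,v.\tag{15}$$

**Lemma 5.** *If $\theta$ is admissible, then $D$ and $N$ have no common zero.*

*Proof.* The nonzero solution $\psi=\phi'-\theta\phi$ satisfies $\psi(0)=\mathcal Y\psi=0$, and

$$\psi(L)^2=D-\phi(L)N,\qquad \psi'(L)-\theta\psi(L)=-N.$$

At a common zero it would be an eigenfunction of $\mathcal A$ with $\mathcal Y\psi=0$. ∎

For large $|s|$, the roots of $\lambda^3+\lambda+s=0$ are $\lambda_j=-\rho_j+O(|s|^{-1/3})$, where $\rho_0,\rho_1,\rho_2$ are the cube roots of $s$. We have

$$\phi(x,s)=\sum_{j=0}^2\frac{e^{\lambda_jx}}{3\lambda_j^2+1}.\tag{16}$$

In particular, $D$ and the entries of $\mathsf M$ have modulus $\lesssim e^{L|s|^{1/3}}$.

Write $s=-\mu^3$ with $|\arg\mu|\le\pi/3$. Then (16) gives, uniformly as $|\mu|\to\infty$,

$$\tfrac32\mu^2e^{-L\mu/2}D(-\mu^3)=\cos\Big(\tfrac{\sqrt3}2L\mu-\tfrac{2\pi}3\Big)+o\Big(e^{\frac{\sqrt3}2L|\operatorname{Im}\mu|}\Big).\tag{17}$$

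Let $\Delta_k$ be the disc of radius $1/L$ centered at $\frac{2\pi}{\sqrt3L}(k+\frac16)$. These discs are disjoint, and their centers are the zeros of the cosine. For large $\mu$ outside them,

$$|D(s)|\ge c\,|\rho_0|^{-2}e^{L\operatorname{Re}\rho_0},\tag{18}$$

where $\rho_0$ is a cube root of $s$ with the largest real part.

By Rouché's theorem, $D(-\mu^3)$ has exactly one zero in $\Delta_k$ for large $k$. On $\overline{\Delta_k}$, formula (16) also gives $N(-\mu^3)=-\frac13e^{L\mu}(1+o(1))$. Finally, for large $k$, the bound (18) holds on the whole circle

$$|s|=R_k:=\Big(\tfrac{2\pi}{\sqrt3L}\big(k+\tfrac23\big)\Big)^3.$$

### 2.3 Stabilization

We now prove the linear part of Theorem 2. Put $m=L\omega^{1/3}$ and take $\omega$ large in terms of $L$ and $\theta$. Constants depending on $L,\theta$, and fixed powers of $\omega$, are then absorbed in $e^{Cm}$.

Choose $R=R_k\in[8\omega,9\omega]$ and set

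$$\sigma=s/R,\qquad\langle\sigma\rangle=\max(1,|\sigma|),\qquad \mathbb H=\{\operatorname{Re}s\ge-R/4\},\qquad\mathbb U=\mathbb H\cup\{|s|\le R\}.$$

The bound (18) holds on $\mathbb U\cap\{|s|\ge R\}$, because $|\arg\mu|\ge\pi/9$ on the part of this set lying in $\mathbb H$.

Let $s_1,\dots,s_\nu$ be the zeros of $D$ in $|s|<R$, with multiplicity. Their number is $\nu=\frac{\sqrt3L}{2\pi}R^{1/3}+O(1)\le m$. Define

$$d(s)=\prod_{j=1}^\nu\frac{s-s_j}R,\qquad E=\frac Dd,\qquad\widetilde G=dG=\frac NE.$$

Then $|d|\le(2\langle\sigma\rangle)^\nu$, and $E$ is entire with no zero in $\mathbb U$. Since $|d|\ge1$ on $|s|=2R$, the maximum principle gives $|E|\le e^{Cm}$ for $|s|\le2R$.

**Step 1: the open loop.** For $D(s)\ne0$, let $\psi$ solve

$$s\psi+\mathcal P\psi=f,\qquad\psi(0)=0,\quad\psi(L)=v,\quad\psi'(L)=\theta v.\tag{19}$$

**Lemma 6.** *For $s\in\mathbb U$ with $|s|\ge R$,*

$$\|\psi\|+\langle\sigma\rangle^{-1}|\mathcal Y\psi|\le e^{Cm}(\|f\|+|v|).\tag{20}$$

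*For all $s\in\mathbb U$ with $D(s)\neq0$,*

$$
\begin{gathered}
\|d\psi\|\le e^{Cm}\langle\sigma\rangle^{\nu}(\|f\|+|v|),\qquad|\widetilde G|\le e^{Cm}\langle\sigma\rangle^{\nu+1},\\
|d\,\mathcal Y\psi-\widetilde Gv|\le e^{Cm}\langle\sigma\rangle^{\nu+1}\|f\|.
\end{gathered}\tag{21}
$$

*Proof.* Let $s\in\mathbb U$ with $|s|\ge R$. Then $\lambda_0=-\rho_0+o(1)$ has negative real part, and $\lambda_{1,2}=e^{\pm i\pi/3}\rho_0+o(1)$. If $\operatorname{Re}s\ge0$, then $\operatorname{Re}(e^{\pm i\pi/3}\rho_0)\ge0$. If $|\arg s|=\pi/2+\beta$ with $0\le\beta\le\pi/2$, then

$$\operatorname{Re}(e^{\pm i\pi/3}\rho_0)\ge-|\rho_0|\sin(\beta/3)\ge-|\rho_0|\sin\beta=\frac{\operatorname{Re}s}{|s|^{2/3}}\ge-R^{1/3}.$$

Thus $e^{\lambda_0x}$, $e^{\lambda_1(x-L)}$ and $e^{\lambda_2(x-L)}$ are bounded by $e^{Cm}$ on $\Omega$.

A fundamental solution of $s+\mathcal P$ is

$$\frac{e^{\lambda_0x}}{3\lambda_0^2+1}\quad(x>0),\qquad-\sum_{j=1,2}\frac{e^{\lambda_jx}}{3\lambda_j^2+1}\quad(x<0).$$

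Its convolution with $f$ has $C^2(\overline\Omega)$ norm at most $e^{Cm}\|f\|$.

We correct the boundary values by a combination of the three exponentials above. After the Neumann condition is divided by $\rho_0$, the resulting $3\times3$ system has entries bounded by $e^{Cm}$. By (14), (16) and (18), the modulus of its determinant is

$$|\rho_0|^{-1}\,|e^{\lambda_0L}D(s)|\prod_{i<j}|\lambda_i-\lambda_j|\ge c.$$

The three coefficients are therefore at most $e^{Cm}(\|f\|+|v|)$. Applying $\mathcal Y$ costs a factor $\lesssim|s|^{2/3}\le R\langle\sigma\rangle$. This proves (20).

By variation of constants and Cramer's rule, $D\psi$ is an entire $H^3$-valued function of $s$. So $d\psi=D\psi/E$ is holomorphic near $|s|\le R$. Now (21) follows from (20), the maximum principle, (15) and linearity in $(f,v)$. ∎

**Step 2: the controller.** Let $n=\lceil C_0m\rceil$, where the absolute constant $C_0\ge2$ will be fixed in Lemma 7. Put

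$$J=n+\nu,\qquad\Pi=(1+2\sigma)^J.$$

We define two polynomials.

- $p$ is the polynomial of degree less than $\nu$ that interpolates $-\Pi/\widetilde G$ at $s_1,\dots,s_\nu$, with multiplicity. It exists by Lemma 5.
- $q$ is the Taylor polynomial of degree $n$ at the origin of $\Psi=(\Pi+p\widetilde G)/d$. By the choice of $p$, this function is holomorphic near $|s|\le R$.

Both are real, by symmetry under conjugation. Write $p=\sum p_k\sigma^k$ and $q=\sum q_k\sigma^k$.

**Lemma 7.** *For a suitable absolute $C_0$, one has $|p_k|,|q_k|\le e^{Cm}$, $|q_n|\ge1$, and*

$$|qd-p\widetilde G|\ge\tfrac12\big(\langle\sigma\rangle/2\big)^J\quad\text{on }\mathbb H.\tag{22}$$

*Proof.* Until $C_0$ is fixed, the constants $C$ do not depend on it.

Surround the zeros $s_j$ by a contour $\Gamma$ made of the images of the circles $\partial\Delta_k$ for large $k$, and of fixed small circles around the finitely many remaining zeros. By Section 2.2, $N$ has no zero inside $\Gamma$, and $|ND|\gtrsim1$ on $\Gamma$. The length of $\Gamma$ is $\lesssim R$. Moreover $\Gamma/R$ lies within $o(1)$ of $[-1,0]$, so $|\Pi|\le(3/2)^J$ on $\Gamma$.

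Hermite's formula reads

$$p(s)=-\frac1{2\pi i}\int_\Gamma\frac{\Pi E^2}{ND}(s')\,\frac{d(s')-d(s)}{s'-s}\,ds'.$$

The divided difference is at most $\nu R^{-1}(2\langle\sigma\rangle)^{\nu-1}$. Hence

$$|p(s)|\le e^{Cm}(3/2)^n\langle\sigma\rangle^\nu.\tag{23}$$

Let $\sum_{k\in\mathbb Z}g_k\sigma^k$ be the Laurent series of $pG$ on $|\sigma|=1$. By (20) and (23), $|g_k|\le e^{Cm}(3/2)^n$ for all $k$. The Laurent series of $\Pi/d$ on $|\sigma|\ge1$ has highest term $2^J\sigma^n$. Truncating the series of $\Psi=\Pi/d+pG$ at degree $n$ therefore gives

$$q=\frac\Pi d+\sum_{k\le n}g_k\sigma^k\quad(|\sigma|\ge1),\qquad q_n=2^J+g_n.$$

On $|\sigma|=1+1/n$ we have $\sum_{k\le n}|\sigma|^k\le e(n+1)$ and $|d|\le3^\nu$. The polynomial $qd-\Pi$ has degree at most $J$. The maximum principle, applied inside and outside this circle, gives

$$|qd-\Pi|\le e^{Cm}(n+1)(3/2)^n\langle\sigma\rangle^J\quad\text{on }\mathbb C.\tag{24}$$

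Since $2\nu+1\le J$, the bounds (21) and (23) show that

$$\mathcal E:=qd-p\widetilde G-\Pi=d\,(q-\Psi)$$

satisfies an estimate of the same form on $\mathbb U$. It vanishes to order at least $n$ at the origin. By Schwarz's lemma,

$$|\mathcal E|\le e^{Cm}(n+1)(3/2)^n|\sigma|^n\langle\sigma\rangle^\nu\quad\text{on }\mathbb U.$$

On $\mathbb H$ we have $|1+2\sigma|\ge\max(2|\sigma|,\frac12)$, so $|\Pi|\ge(2|\sigma|)^n(\langle\sigma\rangle/2)^\nu$. Consequently

$$|\mathcal E|\le e^{Cm}(n+1)(3/4)^n|\Pi|\quad\text{on }\mathbb H.$$

Fix $C_0$ so large that the factor in front of $|\Pi|$ is at most $1/2$ and that $|g_n|\le2^{J-1}$. This gives (22) and $|q_n|\ge1$. The coefficient bounds follow from (23), (24) and Cauchy's inequalities on $|\sigma|=2$, where $|d|\ge1$. ∎

The controller is the companion realization of $p/q$:

$$\dot z_k=Rz_{k+1}\ \ (1\le k<n),\qquad \dot z_n=\frac R{q_n}\Big(y-\sum_{k=0}^{n-1}q_kz_{k+1}\Big),\qquad v=\sum_{k=0}^{\nu-1}p_kz_{k+1}.\tag{25}$$

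It satisfies $KB=0$ because $\nu<n$, and $|A|,|B|,|K|\le e^{Cm}$.

**Step 3: the closed-loop resolvent.** Let $s\in\mathbb H$ and suppose $\mathcal G(u,z)=s(u,z)$. By (25), $z_{k+1}=\sigma^kz_1$, $y=qz_1$ and $v=pz_1$. Then (15) gives

$$E\,(qd-p\widetilde G)\,z_1=0.$$

By (22), $z=0$, so $y=v=0$, and admissibility gives $u=0$. Hence $\mathcal R(s)=(s-\mathcal G)^{-1}$ is holomorphic near $\mathbb H$.

Now let $(u,z)=\mathcal R(s)(f,\xi)$, where $\|(f,\xi)\|\le1$, $s\in\mathbb H$ and $d(s)\ne0$. Put $\eta=z_1$ if $|\sigma|\le1$, and $\eta=\sigma^{1-n}z_n$ otherwise. Use the recursion $z_{k+1}=\sigma z_k-\xi_k/R$ forwards in the first case and backwards in the second. In both cases

$$|z_{k+1}-\sigma^k\eta|\le n\quad(0\le k<n),\qquad|\sigma z_n-\sigma^n\eta|\le n.$$

The remaining equations of (25) then give $|q\eta-y|+|v-p\eta|\le e^{Cm}$. Since $u$ solves (19), the identity

$$(qd-p\widetilde G)\eta=d\,(q\eta-y)+(d\,y-\widetilde Gv)+\widetilde G\,(v-p\eta),$$

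combined with (21) and (22), yields $|\eta|\le e^{Cm}\langle\sigma\rangle^{1-n}$. Thus $|z|+|v|\le e^{Cm}$. Using (21) once more, and continuity at the zeros of $d$, we obtain

$$|d(s)|\,\|\mathcal R(s)\|\le e^{Cm}\langle\sigma\rangle^\nu\quad\text{on }\mathbb H.$$

It remains to remove the factor $d$. If $|\sigma|\ge2$, then $|d|\ge(|\sigma|/2)^\nu$. If $|\sigma|\le2$ and $\operatorname{Re}s\ge-\omega$, the disc of radius $R/8$ about $s$ lies in $\mathbb H$. The mean of $\log|d|$ over its boundary is at least $-\nu\log8$, and $\log\|\mathcal R\|$ is subharmonic. In both cases we conclude that

$$\|\mathcal R(s)\|\le e^{Cm}\qquad\text{for }\operatorname{Re}s\ge-\omega.\tag{26}$$

**Step 4: decay.** We work in the variables $W$ of (12), with their Hilbert norm, which changes bounds only by factors $e^{Cm}$. In this norm $\mathcal G-b$ is dissipative for some $0\le b\le e^{Cm}$. For $a\ge b+1$, Plancherel's theorem gives

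$$\int_{\mathbb R}\|\mathcal R(a+i\tau)W(0)\|^2d\tau\le\pi\|W(0)\|^2.$$

By the resolvent identity and (26), this integral is at most $e^{Cm}\|W(0)\|^2$ for every $a\ge-\omega$. The Paley–Wiener theorem then yields

$$\int_0^\infty e^{2\omega t}\|W(t)\|^2dt\le e^{Cm}\|W(0)\|^2.$$

For data in the domain of $\mathcal G$,

$$\frac d{dt}\big(e^{2\omega t}\|W\|^2\big)\le2(\omega+b)e^{2\omega t}\|W\|^2.$$

Integration and density give $\|W(t)\|\le e^{Cm-\omega t}\|W(0)\|$. Since $v=Kz$ and $\dot v=KAz$, this proves (6) for the linear plant. ∎

**Corollary 8.** *Under the assumptions of Theorem 2, let $u$ solve (1), (4) with any input $v\in W^{1,1}_{\rm loc}([0,\infty))$. Let $\hat u$ be a copy of this linear plant with output $\hat y$ and input $v+K\xi$, where $\dot\xi=A\xi+B(\hat y-y)$ and $\xi(0)=0$. Then*

$$\|\hat u(t)-u(t)\|_{H^j}\le e^{CL\omega^{1/3}}e^{-\omega t}\|\hat u_0-u_0\|_{H^j}.$$

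*This holds for $j=0$ and all $L^2$ data, and for $j=3$ when $\hat u_0-u_0$ is in the domain of $\mathcal A$.*

*Proof.* The pair $(\hat u-u,\xi)$ solves (1), (4), (5), which gives the case $j=0$. In the second case its initial value is in the domain of $\mathcal G$. Apply (6) also to its time derivative, and use $\|\psi\|_{H^3}\lesssim\|\psi\|+\|\mathcal P\psi\|$. ∎

## 3 Nonlinear model

**Lemma 9.** *There is $c_2\ge1$ with the following property. Let $T\le1$ and $M\ge1$, and suppose that a controller (5) satisfies*

$$\|\mathcal T(t,t')\|\le M\quad(0\le t'\le t\le T),\qquad|K(0)|+\|\dot K+KA\|_{L^1(0,T)}\le M.$$

*If $e_0=\|(u_0,z_0)\|\le(c_2M^6)^{-1}$, the nonlinear closed loop has a unique solution in $X_T\times C([0,T];\mathbb R^n)$, and*

$$\|(u,z)(t)-\mathcal T(t,0)(u_0,z_0)\|\le c_2M^6e_0^2,\qquad 0\le t\le T.$$

*In particular, $\|(u,z)(t)\|\le2Me_0$.*

*Proof.* By Duhamel's formula and (11), the linear loop with source $f$ satisfies

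$$\|u\|_{X_T}+\|z\|_\infty\le M_1\big(e_0+\|f\|_{L^1L^2}\big),\qquad M_1\lesssim M^2.$$

Take $f=-\tilde u\tilde u_x$. If $8c_1M_1^2e_0\le1$, Lemma 1(2) shows that $\tilde u\mapsto u$ is a contraction of the ball of radius $2M_1e_0$ in $X_T$. The resulting solution differs from the linear one by at most $4c_1M_1^3e_0^2$.

Uniqueness outside the ball follows from the same estimates on short subintervals, where the $L^2H^1$ norms of two given solutions are small. ∎

*End of the proof of Theorem 2.* Use the controller built for the rate $2\omega$. For some $M=e^{Cm}$ we have $\|\mathcal T(t,0)\|\le Me^{-2\omega t}$ and $|K|+|KA|\le M$. Put $T=\omega^{-1}\log(2M)$, which is at most $1$ for large $\omega$. If $e_0\le(4c_2M^7)^{-1}$, Lemma 9 gives

$$\|(u,z)(T)\|\le\frac{e_0}{4M}+\frac{e_0}{4M}=e^{-\omega T}e_0.$$

Iteration yields a global solution with $\|(u,z)(t)\|\le4M^2e^{-\omega t}e_0$. Since $v=Kz$ and $\dot v=KAz$ still hold, (6) follows after enlarging $C$. ∎

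## 4 A lower bound on the order

We prove Theorem 3. Passing to the quotient by the unobservable subspace of $(K,A)$ does not increase $n$ and does not change the inputs produced. We may therefore assume that this pair is observable. Let

$$F(s)=\det\begin{pmatrix}sI-A&-B\\-K&\mathsf M(s)-K_0\end{pmatrix}.$$

If $F(s)=0$, the matrix has a nonzero null vector $(\xi,Y)$, and observability forces $Y\ne0$. By (13), $e^{st}(Y_1\phi'+Y_2\phi,\ \xi)$ solves the closed loop. Its real or its imaginary part has $u\not\equiv0$. It thus suffices to find a zero of $F$ satisfying (8).

Put $\omega=C_*(1+(n+1)^3/L^3)$, and suppose that $F$ has no zero with $\operatorname{Re}s>-\omega$. Expanding the determinant gives

$$F=Q_0D+Q_1\phi(L)+Q_2\phi'(L)+Q_3\phi''(L)+Q_4,\tag{27}$$

where the $Q_j$ are polynomials in $s$ of degree at most $n$, and $Q_0=\det(sI-A)$. As $s\to+\infty$, (16) gives $D\sim e^{Ls^{1/3}}/(3s^{2/3})$ and $\phi^{(k)}(L)=O(e^{Ls^{1/3}/2})$ for $k\le2$. Hence

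$$\log|F(s)|=Ls^{1/3}+O(\log s).\tag{28}$$

The entire function $F$ has order $1/3$. By Hadamard's theorem, $g:=F'/F=\sum_a(s-a)^{-1}$, where the sum runs over its nonempty set of zeros. For $\operatorname{Re}s>-\omega$, each term has real part at least $(\operatorname{Re}s+\omega)|s-a|^{-2}$. Therefore $\operatorname{Re}g>0$ there, and

$$|g^{(k)}(s)|\le\frac{k!\,|g(s)|}{(\operatorname{Re}s+\omega)^k},\qquad k\ge1.\tag{29}$$

Define

$$\Xi(s)=27L^{-3}s^2g(s)^3,\qquad\Sigma=\{|s|=\omega/2\}\cup[\omega/2,\infty).$$

**Lemma 10.** *If the absolute constant $C_*$ is large enough, then $\operatorname{dist}(\Xi(s),\{-1,0,1\})\le1/4$ for all $s\in\Sigma$.*

*Proof.* Let $s_0\in\Sigma$ and $r=|s_0|$. Let $\Delta=\{|s-s_0|\le\delta r\}$, where $\delta\le1/4$ is an absolute constant fixed at the end. Put

$$\epsilon=\frac{n+1}{\delta Lr^{1/3}}+r^{-2/3}\le C\delta^{-1}C_*^{-1/3}.$$

We may assume that $\epsilon$ is small. All implied constants below are absolute and independent of $\delta$.

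*Choice of a point.* On $\Delta$ we have $\operatorname{Re}s+\omega\ge r/2$. Each root $\lambda=\lambda_j(s)$ is holomorphic there, and

$$|\lambda^{(k)}|\le Cr^{1/3-k}\quad(k\le7),\qquad|\lambda(s)-\lambda(s')|\ge cr^{-2/3}|s-s'|.$$

The second bound follows from $s=-\lambda^3-\lambda$. Substituting this relation and (16) in (27) writes $F$ as a sum of seven terms

$$\frac{P(\lambda)}{3\lambda^2+1}\,e^{\iota L\lambda},\qquad\deg P\le3n+2.$$

Six terms correspond to the three roots and $\iota=\pm1$. The seventh is $Q_4$, with $\iota=0$.

For $b\in\mathbb C$, let $s_b$ minimize $|\lambda(s)-b|$ on $\Delta$. Then $|\lambda(s)-b|\ge\frac12|\lambda(s)-\lambda(s_b)|$, so the area mean of $|\lambda(s)-b|^{-1}$ over $\Delta$ is at most $C/(\delta r^{1/3})$. Hence there is $s_*\in\Delta$ such that, for every term that is not identically zero,

$$\sum_{P(b)=0}\frac1{|\lambda(s_*)-b|}\le\frac{C(n+1)}{\delta r^{1/3}},$$

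with zeros counted with multiplicity. The ratio $|P^{(k)}/P|$ at $\lambda(s_*)$ is at most the $k$-th power of this sum. By the chain rule, at $s_*$ and for $k\le7$,

$$\Big|\partial_s^k\frac{P(\lambda)}{3\lambda^2+1}\Big|\le C\Big(\frac{n+1}{\delta r}\Big)^k\Big|\frac{P(\lambda)}{3\lambda^2+1}\Big|.$$

*An approximate equation for $g$.* Let $\rho$ be a cube root of $s_*$ and put $\Lambda=L/(3\rho^2)$. Since $\lambda'=-1/(3\lambda^2+1)$, the six numbers $\pm L\lambda_j'(s_*)/\Lambda$ equal the six sixth roots of unity up to $O(r^{-2/3})$. We can thus label the seven terms as $f_a$, with $a^7=a$. Leibniz's rule gives

$$\Lambda^{-k}f_a^{(k)}(s_*)=\big(a^k+O(\epsilon)\big)f_a(s_*),\qquad0\le k\le7,$$

where $0^0=1$. The Vandermonde matrix $(a^k)_{0\le k\le6}$ is invertible. For small $\epsilon$ it follows that, at $s_*$,

$$|\Lambda^{-7}F^{(7)}-\Lambda^{-1}F'|\le C\epsilon\sum_a|f_a|\le C\epsilon\max_{k\le6}|\Lambda^{-k}F^{(k)}|.\tag{30}$$

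Put $\gamma=g(s_*)/\Lambda$. By (29) and $(r|\Lambda|)^{-1}\le C\epsilon$,

$$\Lambda^{-k}F^{(k)}(s_*)/F(s_*)=\gamma^k+O\big(\epsilon(1+|\gamma|)^{k-1}\big),\qquad 1\le k\le7.$$

So (30) becomes $|\gamma^7-\gamma|\le C\epsilon(1+|\gamma|)^6$. For small $\epsilon$, this forces $\gamma$ to be bounded and within $C\epsilon$ of a root of $a^7=a$. Thus $\Xi(s_*)=\gamma^3$ is within $C\epsilon$ of $\{-1,0,1\}$.

*Return to $s_0$.* By (29), $|\Xi'/\Xi|\le C/r$ on $\Delta$, so $\Xi(s_0)=\Xi(s_*)(1+O(\delta))$. Choose first $\delta$ small and then $C_*$ large. ∎

Since $\Sigma$ is connected, $\Xi$ stays within $1/4$ of one and the same element of $\{-1,0,1\}$ on $\Sigma$. Its mean over $|s|=\omega/2$ is $\Xi(0)=0$, so that element is $0$.

On the ray $[\omega/2,\infty)$ we obtain $|g(s)|\le4^{-1/3}\frac L3s^{-2/3}$. Integration gives

$$\log|F(s)|\le4^{-1/3}Ls^{1/3}+O(1),$$

which contradicts (28). Theorem 3 is proved. ∎

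## 5 Output feedback stabilization with a single controller state

The scalar controller repeats three operations. It reads one component of the plant state, removes that component, and erases its memory. Theorem 2 supplies the gains for the first two.

For small $\tau>0$, put $\varepsilon=e^{-1/\sqrt\tau}$. Let $\mathcal Wv$ be the state at time $\tau$ of (1), (4) with zero initial datum and input $v$.

**Lemma 11.** *There are $\tau_0,c_3>0$, depending only on $L$ and the admissible $\theta$, such that the following holds. For $\tau\le\tau_0$ and every unit vector $g\in L^2(\Omega)$, there are $v_g,b_g\in C_c^\infty(0,\tau)$ with $\|\dot v_g\|_{L^1},\|\dot b_g\|_{L^1}\le e^{c_3/\sqrt\tau}$ and*

$$\|S(\tau)g+\mathcal Wv_g\|\le\varepsilon,\qquad\Big|\int_0^\tau b_g\,y\,dt-\langle S(\tau)u_0,g\rangle\Big|\le\varepsilon\|u_0\|.\tag{31}$$

*Here $u_0\in L^2(\Omega)$ is arbitrary and $y$ is the output of the uncontrolled solution $S(t)u_0$.*

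*Proof.* Let $C$ be the constant in (6), and fix $\beta$ with $\beta\ge CL\beta^{1/3}+2$. Apply Theorem 2 to the linear plant with $\omega=\beta\tau^{-3/2}$ and data $(g,0)$. The resulting input $v\in C^1$ satisfies

$$v(0)=0,\qquad\|\dot v\|_\infty\le e^{\beta/\sqrt\tau},\qquad|v(\tau)|+\|S(\tau)g+\mathcal Wv\|\le\varepsilon^2.$$

Subtract $tv(\tau)/\tau$ from $v$. By (11), this changes $\mathcal Wv$ by $\lesssim\varepsilon^2$. Approximating the result in $W^{1,1}_0$ by a test function gives $v_g$.

For the second estimate, set $b_g(t)=v_{\check g}(\tau-t)$. Let $\tilde u$ be the solution with zero datum and input $v_{\check g}$, and put $\varphi(x,t)=\tilde u(L-x,\tau-t)$. Then $\varphi_t+\mathcal P\varphi=0$, and

$$\varphi(L,t)=0,\qquad\varphi(0,t)=b_g,\qquad\varphi_x(0,t)=-\theta b_g,\qquad\varphi(\cdot,\tau)=0.$$

For $u_0$ in the domain of $\mathcal A$, (9) gives $\frac d{dt}\langle S(t)u_0,\varphi\rangle=b_gy$. Hence

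$$\int_0^\tau b_g\,y\,dt=-\langle u_0,\varphi(\cdot,0)\rangle.$$

By (10) and density, this holds for all $u_0\in L^2$. Reflecting the first estimate in (31), applied to $\check g$, gives $\|S(\tau)^*g+\varphi(\cdot,0)\|\le\varepsilon$. The second estimate follows. ∎

**Lemma 12.** *For all sufficiently small $h>0$ there are scalar functions $A,B,K\in C_c^\infty(0,h)$, with disjoint supports, such that*

$$\|\mathcal T(h,0)\|\le\frac18,\qquad\sup_{0\le t'\le t\le h}\|\mathcal T(t,t')\|+\|\dot K\|_{L^1}\le M(h):=e^{c_4h^{-3/4}}.$$

*Proof.* Let $k=\lceil c_5h^{-1/2}\rceil$, with $c_5$ chosen below. Put $\tau=h/(6k)$ and $S=S(\tau)$.

A *stage* associated with a unit vector $g$ consists of three consecutive windows of length $\tau$. In each window only one coefficient is nonzero:

1. $B=b_g$, translated to the window;
2. $K=v_g$, translated to the window;
3. $A\le0$ is a test function with $\exp\int A=\varepsilon$.

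Start a stage from $(u,z)$. By (31), after the first window the state is $(Su,z')$, where

$$|z'-z-\langle Su,g\rangle|\le\varepsilon\|u\|,\qquad|z'|\le2\|(u,z)\|.$$

After the second window, the plant state is within $\varepsilon|z'|$ of $S(Su-z'g)$. The third window applies $S$ to the plant state and multiplies $z'$ by $\varepsilon$.

Let $Q_g$ be the orthogonal projection onto $g^\perp$. The stage map is thus within $5\varepsilon$, in operator norm, of the map

$$(u,z)\longmapsto\big(S^2(Q_gSu-zg),\,0\big),$$

which has norm at most $1$.

On $(0,h/2)$ take $B=K=0$ and a test function $A\le0$ with $\exp\int A=\varepsilon$. Fill $(h/2,h)$ with $k$ stages, whose vectors $g_1,\dots,g_k$ are chosen as follows. Put $P_0=I$. Given $P_{i-1}$, choose a unit vector $g_i$ whose span contains $SP_{i-1}\sin(i\pi x/L)$, and set

$$P_i=S^2Q_{g_i}SP_{i-1}.$$

Then $\|P_k\|\le1$, and $P_k$ annihilates the first $k$ sine functions. Hence $\|P_kf\|\le\frac L{\pi k}\|f'\|$ for $f\in H^1_0$. By Lemma 1(3), we can fix $c_5$ so that $\|P_kS(h/2)\|\le1/16$.

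The operator $\mathcal T(h,0)$ differs from $(u,z)\mapsto(P_kS(h/2)u,0)$ by at most $(1+5\varepsilon)^{k+1}-1$. Since $\tau$ is comparable to $h^{3/2}$, this is at most $1/16$ for small $h$. The first bound follows.

Any product of consecutive complete stages has norm at most $2$, and the evolution within $(0,h/2)$ has norm at most $1$. Within one window the evolution has norm $\lesssim e^{c_3/\sqrt\tau}$, by (10) and (11). An interval $[t',t]$ contains parts of at most two incomplete stages. Finally, $\|\dot K\|_{L^1}\le ke^{c_3/\sqrt\tau}$. These facts give the second bound. ∎

*Proof of Theorem 4.* We call the controller of Lemma 12 a *block* of length $h$. It satisfies $KB=KA=0$ and $|K|\le M(h)$.

By Lemma 9, a block reduces the norm of the state of the nonlinear loop by a factor of at least $4$, provided its initial norm $e$ satisfies

$$8c_2M(h)^6e\le1.\tag{32}$$

During the block, $\|u\|+|z|+|v|\le4M(h)^2e$. For the linear plant both statements hold without (32).

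For (a), repeat one block of small length $h\le\omega^{-1}\log4$ periodically. Condition (32) is preserved from one period to the next, and the estimate follows.

For (b), concatenate blocks of lengths

$$h_j=T\,(j+j_0)^{-6/5}\Big/\sum_{i\ge j_0}i^{-6/5},\qquad j\ge0.$$

These lengths sum to $T$, and for large $j_0$ they are all small enough for Lemma 12. The coefficients are smooth on $[0,T)$. Moreover

$$M(h_j)\le\exp\big(a(j+1)^{9/10}\big)$$

for some $a=a(L,\theta,T)$. Therefore

$$\delta_0:=\inf_{j\ge0}\frac{4^j}{8c_2M(h_j)^6}>0.$$

Let $e_0=\|(u_0,z_0)\|$, and assume $e_0\le\delta_0$ in the nonlinear case. By induction, the norm at the start of block $j$ is at most $4^{-j}e_0$, and in the nonlinear case (32) holds there. During block $j$,

$$\|u\|+|z|+|v|\le4M(h_j)^2\,4^{-j}e_0\le M'2^{-j}e_0,$$

with $M'$ independent of $j$. On this block we also have $T-t\ge\sum_{i>j}h_i\ge a'(j+1)^{-1/5}$ for some $a'>0$. Hence $2^{-j}\le2e^{-\alpha(T-t)^{-5}}$ with $\alpha=(a')^5\log2$. This proves (b). ∎

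## 6 Conclusion

At every length, an admissible scalar input and output allow a linear ODE to stabilize the linearized KdV equation at any rate, for $L^2$ data and without loss of derivatives. For large rates $\omega$, the least order of a linear time-invariant controller is comparable to $L\omega^{1/3}$. With time-varying coefficients one state is enough, even for stabilization in a prescribed time.

Two questions are not settled here. We have not identified the best constant in the order estimate. Our nonlinear results are local, and we do not know whether a finite-dimensional output feedback can stabilize (2) for large data.
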